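# The Cost of Enforcing Budget Constraints on Estimated Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimated dynamic treatment regime may prescribe more treatment than its budget allows. We study the welfare cost of removing this excess by rationing in a continuum population. We assume experimental data, bounded welfare and a VC class of regimes, and take the worst case over classes, budgets and distributions. With $T$ stages, $n$ observations and effective sample size $N$, the minimax regret depends on the information used for rationing. If admission depends only on current covariates, it is $\min\{1,2^TN^{-1/2}\}$ up to a logarithmic factor. If admission may also depend on a lottery number kept across stages, which covers all mixtures of regimes, it is $N^{-1}(2-N^{-1/T})^T$ for $N\le(3/2)^T$ and $(32/27)^{T/2}N^{-1/2}$ thereafter. This holds up to constants and a factor $O(T^2\log(nT))$ in $N$. If earlier denials may be held against an applicant, the regret is $O(\sqrt{T\log(nT)/N})$ for every budget.

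## 1 Introduction

A program with a fixed number of places cannot overspend. When its eligibility rule selects too many people, some are turned away. In a one-stage program, the loss is confined to those people. In a multi-stage program, they may become eligible again and displace others, who return in their turn.

Sakaguchi (2021) estimates dynamic treatment regimes (DTRs) under budget and capacity constraints by dynamic empirical welfare maximization (DEWM). His Theorem 4.1 bounds the welfare regret and the budget excess at rate $n^{-1/2}$, with a tuning parameter that trades one against the other. This paper asks how much regret must be accepted to make the excess exactly zero.

We let the policymaker watch the population during deployment and ration treatment among those whom the estimated DTR selects. We assume known propensity scores, welfare in $[0,1]$, a class of VC-dimension at most $v$, and probability at least $\kappa$ for each treatment path that the class can prescribe. Write $N=n\kappa/v$. We obtain three results on the minimax regret, each in the worst case over classes and budgets.

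First, suppose that admission depends only on current covariates, as when a new lottery is held at each stage. The minimax regret is then $\min\{1,2^TN^{-1/2}\}$ up to a logarithmic factor. If nobody may be treated more than twice, the base $2$ becomes the golden ratio.

Second, suppose that each individual also holds a lottery number throughout the program. This covers the usual remedy of mixing the estimated DTR with other DTRs or with no treatment. Our main theorem determines the minimax regret at every sample size, up to constants and a factor $O(T^2\log(nT))$ in $N$. For large $N$ it is $(32/27)^{T/2}N^{-1/2}$. Over long horizons there is an exact limit: if $\log n/\sqrt T\to\xi>0$, while $\kappa\to0$ and $\log(v/\kappa)=o(\sqrt T)$, the minimax regret converges to $e^{-\xi^2}$.

Third, suppose that an individual who is denied once can be excluded afterwards. The regret is then $O(\sqrt{T\log(nT)/N})$, however many constraints there are and however tight they are.

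One estimator, combined with three elementary rationing schemes, gives all the upper bounds. The lower bounds apply to every estimator and every scheme with the same information.

### Related Literature

In the static problem, Bhattacharya and Dupas (2012) study treatment choice under a budget. Kitagawa and Tetenov (2018) enforce a capacity by random rationing and retain the $n^{-1/2}$ rate. Our first scheme repeats theirs at each stage. Sun (2021) shows that, with estimated costs, no statistical rule is uniformly both asymptotically optimal and feasible. This is one reason to allow rationing during deployment. Our dynamic framework and welfare criterion are those of Sakaguchi (2021).

For constrained Markov decision processes, Vaswani, Yang and Szepesvári (2022) characterize the cost of strict feasibility through the Slater constant, which measures the available slack. They optimize over unrestricted policies and have no feedback from a population. Our bounds are uniform over budgets and involve no such constant.

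Hard constraints in a large population also arise in restless bandits, usually with a known model. The performance bounds of Brown and Smith (2020) contain a factor that doubles with each period, while Zayas-Cabán, Jasin and Wang (2019) obtain polynomial dependence on the horizon. Hong, Xie, Chen and Wang (2023) compare each arm with its unconstrained trajectory. Hong, Xie, Chen and Wang (2024) serve arms in a fixed order, which is the analogue of our second scheme, and analyze it under ergodicity conditions. Our first and third upper bounds adapt accounting arguments of this kind.

Yardim, Goldman and He (2024) prove exponential amplification of finite-population noise in mean-field games with population-dependent transitions. In our model, individuals interact only through rationing. The distinction between one lottery and many is familiar from school choice (Abdulkadiroğlu, Pathak and Roth, 2009). To our knowledge, the horizon-dependent minimax lower bounds below, and the matching analysis of a persistent lottery, are new.

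### Structure of the Paper

Section 2 describes the problem. Section 3 gives the estimator, the rationing schemes and the finite-sample bounds. Section 4 derives the long-horizon limit, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup

### 2.1 Dynamic Treatment Framework

There are $T\ge3$ stages. At stage $t$ an individual has covariates $X_t$, receives treatment $D_t\in\{0,1\}$, and obtains an outcome $Y_t$. An underline denotes a sequence starting at stage 1. The history is $H_t=(\underline D_{t-1},\underline Y_{t-1},\underline X_t)$. Potential outcomes and covariates are $Y_t(\underline d_t)$ and $X_t(\underline d_{t-1})$, and $P$ is the joint distribution of all these variables.

An experiment provides $n$ independent copies of $Z=(\underline D_T,\underline Y_T,\underline X_T)$. Its propensity scores $e_t(d_t,h_t)$ are known. For given weights $\gamma_t$, let $Y=\sum_t\gamma_tY_t$.

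A DTR is a sequence $g=(g_1,\dots,g_T)$ of rules $g_t(h_t)\in\{0,1\}$, taken from a class $\mathcal G=\mathcal G_1\times\cdots\times\mathcal G_T$. Let
$$A_g=\{z: d_t=g_t(h_t)\text{ for all }t\}.$$
Fix an integer $v\ge1$ and a number $\kappa\in(0,1/2]$. We take the usual measurability conditions for granted.

**Assumption 2.1 (Sequential Independence).** For every $t$ and $\underline d_T$, given $H_t$, the treatment $D_t$ is independent of $\big((Y_i(\underline d_i))_{i\ge t},(X_i(\underline d_{i-1}))_{i>t}\big)$.

**Assumption 2.2 (Bounded Welfare).** $\sum_t\gamma_tY_t(\underline d_t)\in[0,1]$ for every $\underline d_T$.

**Assumption 2.3 (VC-class).** The family $\{A_g:g\in\mathcal G\}$ has VC-dimension at most $v$.

**Assumption 2.4 (Overlap).** $\prod_te_t(d_t,h_t)\ge\kappa$ on $A_g$, for every $g\in\mathcal G$.

The dimension in Assumption 2.3 is the quantity $v_{1:T}$ of Sakaguchi (2021). His stagewise overlap condition implies Assumption 2.4 with $\kappa=\prod_t\kappa_t$. Throughout, we suppose that
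$$N\equiv n\kappa/v>1.$$

We say that $\mathcal G$ has *treatment cap* $k$ if $g_t(h_t)=0$ whenever $d_1+\dots+d_{t-1}\ge k$. The case $k=1$ is one-shot treatment, and $k=T$ is no restriction.

### 2.2 Dynamic Treatment Choice under Hard Constraints

Let $W(g)$ and $c_t(g)$ be the means of $Y$ and $D_t$ when everyone follows $g$. The budget set is
$$\mathcal C=\Big\{c\in[0,1]^T:\ \sum_tK_{tb}c_t\le C_b\ \text{ for } b=1,\dots,B\Big\},$$
where $K_{tb}\ge0$ and $C_b\ge0$ are known. As in Sakaguchi (2021), the benchmark is
$$W^*=\sup\{W(g):g\in\mathcal G,\ c(g)\in\mathcal C\}.$$
We consider only distributions under which some $g\in\mathcal G$ is feasible.

The policy is deployed on a continuum of individuals whose potential outcomes and covariates follow $P$. Each holds an independent *ticket* $U$, uniform on $[0,1]$.

A *procedure* first selects $\hat g\in\mathcal G$ from the sample. At stage $t$, the individuals with $\hat g_t(H_t)=1$ are the *applicants*. The policymaker observes the population distribution of $(U,H_t)$. Using this distribution and the sample, she chooses an admission function $a_t$ with values in $[0,1]$. Each applicant is treated with probability $a_t$, by a fresh independent draw, and nobody else is treated.

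Let $S_t$ be the resulting share treated at stage $t$. We require $(S_1,\dots,S_T)\in\mathcal C$ with probability one under every $P$. We compare three nested families of procedures:

- **Independent rationing** ($\mathsf I$): $a_t=a_t(X_t)$.
- **Lottery rationing** ($\mathsf L$): $a_t=a_t(U,X_t)$, and $\hat g$ may depend on $U$.
- **History-based rationing** ($\mathsf H$): $a_t=a_t(U,H_t)$, and $\hat g$ may depend on $U$.

The family $\mathsf I$ includes cutoffs on any score computed from current covariates. The family $\mathsf L$ includes every feasible way of dividing the population at random among DTRs in $\mathcal G$ and no treatment.

Let $W^{\rm dep}$ be the mean of $Y$ in the deployed population. For a family $\mathsf X$, define
$$R^{(k)}_{\mathsf X}=\sup_{\mathcal G,\,\mathcal C}\ \inf_{\text{procedures in }\mathsf X}\ \sup_P\ E_{P^n}\big[W^*-W^{\rm dep}\big].$$
The suprema are subject to Assumptions 2.1–2.4 and treatment cap $k$. We omit the superscript when $k=T$. Note that $R^{(k)}_{\mathsf X}\le1$.

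## 3 Dynamic Empirical Welfare Maximization with Rationing

### 3.1 Estimation of the Regime and the Quotas

Let $E_n$ denote the sample mean, and let $w_g(Z)=1\{Z\in A_g\}/\prod_te_t(D_t,H_t)$. Define
$$\widehat W(g)=E_n[w_gY],\qquad \hat c_t(g)=E_n[w_gD_t],\qquad q_t(g)=\Big(\sqrt{\hat c_t(g)}-\delta\Big)_+^2,$$
where
$$\delta^2=\frac{4}{n\kappa}\log\big[8n(T+1)(2n+1)^{v+1}\big].$$
Thus $\delta$ is at most a universal constant times $\sqrt{\log(nT)/N}$.

We use the following version of simultaneous DEWM:
$$\hat g\in\arg\max\{\widehat W(g):g\in\mathcal G,\ q(g)\in\mathcal C\}.\tag{1}$$
The *quota* for stage $t$ is $q_t=q_t(\hat g)$. If the feasible set in (1) is empty, we take any $\hat g$ and set all quotas to zero. Otherwise a maximizer exists, because $\widehat W$ takes finitely many values.

### 3.2 Rationing Schemes

Each scheme below ensures $S_t\le q_t$, and therefore satisfies all the constraints.

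- **Scheme I.** Admit all applicants with the largest common probability for which $S_t\le q_t$.
- **Scheme L.** Admit the applicants with $U>\eta_t$, where $\eta_t\in[0,1]$ is the smallest cutoff for which $S_t\le q_t$.
- **Scheme H.** Reject every applicant who has been denied before, and apply Scheme L to the others.

### 3.3 Statistical Properties

For a cap $k$, define the $k$-step Fibonacci numbers by $f_0=1$, $f_i=0$ for $i<0$, and
$$f_i=f_{i-1}+\dots+f_{i-k}\qquad(i\ge1).$$
When $k=T$, we have $f_T=2^{T-1}$. When $k=2$, $f_T$ is of order $((1+\sqrt5)/2)^T$.

**Theorem 3.1.** *For $2\le k\le T$,*
$$\frac1{5000}\min\Big\{1,\frac{f_T}{\sqrt N}\Big\}\ \le\ R^{(k)}_{\mathsf I}\ \le\ \min\{1,\,60f_T\delta\}.$$
*The upper bound is achieved by (1) with Scheme I. The lower bound holds for a problem with stagewise capacities, each at least $1/(4T)$.*

*Proof.* See Appendix B.

To state the main theorem, define for $x>1$
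$$s_T(x)=\min\{1/3,\ 1-x^{-1/T}\},\qquad \Phi_T(x)=\frac{\big[(1+s)^2(1-s)\big]^{T/2}}{\sqrt x}\quad\text{at }s=s_T(x).$$
Explicitly,
$$\Phi_T(x)=\begin{cases}x^{-1}\,(2-x^{-1/T})^T,&1<x\le(3/2)^T,\\[2pt] (32/27)^{T/2}\,x^{-1/2},&x\ge(3/2)^T.\end{cases}$$
Set $\Phi_T(x)=1$ for $x\le1$. Let $N'=[4(T+1)\delta]^{-2}$, so that $N/N'=O(T^2\log(nT))$.

**Theorem 3.2.** *There holds*
$$\frac1{38}\,\Phi_T(N)\ \le\ R_{\mathsf L}\ \le\ 2\,\Phi_T(N').$$
*The upper bound is achieved by (1) with Scheme L. The lower bound holds for a problem with a single intertemporal budget, and also for one with stagewise capacities.*

*Proof.* See Appendix C.

A persistent ticket helps because it tends to deny the same people repeatedly. It cannot remove the amplification, since someone denied at a high cutoff is admitted again when the cutoff falls. The theorem shows that no other use of the ticket gives a better exponential rate.

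**Theorem 3.3.** *For $2\le k\le T$,*
$$\frac1{32\sqrt N}\ \le\ R^{(k)}_{\mathsf H}\ \le\ 7\sqrt T\,\delta.$$
*The upper bound is achieved by (1) with Scheme H.*

*Proof.* See Appendix D.

Thus one bit per individual, recording whether she has been denied, removes the exponential factor.

**Remark 3.4 (One-Shot Treatment and Waiting Lists).** For $k=1$, the proof of Theorem 3.1 gives the upper bound $(2T(T+1)+5)\delta$. Exponential amplification therefore begins at exactly two treatments per person. The lower bound in Theorem 3.1 uses only that previously denied applicants are admitted at least as often as new ones. It therefore also covers waiting lists that give them priority.

**Remark 3.5 (Overlap).** The factors $f_T$ and $(32/27)^{T/2}$ do not come from a product of propensity scores. Our examples for Theorems 3.1–3.3 have an unknown decision only at stage 1. With $N$ replaced by $n/v$, their lower bounds hold under any experimental design; see the proof of Lemma A.2. The theorems are worst-case statements, and a particular class and design can be easier.

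**Remark 3.6 (Small Quotas).** The example behind Theorem 3.2 is a program whose intake grows geometrically from a small start. Small quotas are needed for the effect. If all quotas are at least $\underline q$, inequality (6) below, applied at the largest cutoff, shows that Scheme L denies at most a share $4\delta/\sqrt{\underline q}$ on the event of Lemma A.1. By contrast, the lower bound for independent rationing holds with capacities of order $1/T$.

**Remark 3.7 (Budget Excess without Rationing).** In the example of Appendix D, every estimator with values in $\mathcal G$ has, under some $P$, a budget excess of at least $\sqrt{v/(n\kappa)}/64$ with probability at least $1/7$. An $n^{-1/2}$ bound on the excess must therefore depend on the overlap. The bound stated in Theorem 4.1 of Sakaguchi (2021) has no such factor, and our proofs do not use it.

## 4 Long Horizons

When $v$ and $1/\kappa$ grow slowly with $T$, the minimax regret of lottery rationing has an exact limit.

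**Theorem 4.1.** *Let $T\to\infty$ and $\kappa\to0$, with $\log(v/\kappa)=o(\sqrt T)$ and $\log n/\sqrt T\to\xi\in(0,\infty)$. Then*
$$R_{\mathsf L}\to e^{-\xi^2}.$$
*The limit is attained by (1) with Scheme L.*

*Proof.* See Appendix E.

For example, let $v$ and $1/\kappa$ grow as positive powers of $T$, and fix a target regret $\varepsilon<1/5000$. The required sample sizes are as follows.

| Information used for admission | Required sample size |
|---|---|
| Current covariates | $4^{(1+o(1))T}$ |
| Current covariates and a ticket | $\exp\big((1+o(1))\sqrt{T\log(1/\varepsilon)}\big)$ |
| The above and past denials | Polynomial in $T$ |

## 5 Conclusion

We have determined how estimation error is amplified when a dynamic policy must meet its budget exactly. In the worst case, the additional sample-size requirement is exponential in the horizon under independent rationing. At a fixed target regret, it is exponential in the square root of the horizon under a persistent lottery. It is at most polynomial when a denial is final. Our finite-sample bounds leave logarithmic gaps and, in Theorems 3.2 and 3.3, polynomial gaps in $T$.

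# Appendix

## A Auxiliary Lemmas

### A.1 Estimation Error

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose that a family of sets picks out at most $\Pi$ subsets of any $2n$ points, and let $P_n$ be the empirical measure. Then each of the events
$$\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>\epsilon,\qquad \sup_A\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}>\epsilon$$
has probability at most $4\Pi e^{-n\epsilon^2/4}$. Outside these events, $|\sqrt{P_n(A)}-\sqrt{P(A)}|\le\epsilon$ for every $A$ in the family.

**Lemma A.1.** *Under Assumptions 2.1–2.4, with probability at least $1-1/n$,*
$$W^*-W(\hat g)\le4\delta,\qquad 0\le c_t(\hat g)-q_t\le4\delta\sqrt{c_t(\hat g)}\quad\text{for all }t.\tag{2}$$

*Proof.* Sequential independence and overlap give the inverse probability weighting identities $W(g)=E_P[w_gY]$ and $c_t(g)=E_P[w_gD_t]$. For $\phi\in\{Y,D_1,\dots,D_T\}$ and $u\in[0,1]$, put
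$$A_{g,\phi,u}=A_g\cap\Big\{\kappa\phi>u\prod_te_t(D_t,H_t)\Big\}.$$
Since $\kappa w_g\phi\in[0,1]$, we have $\kappa w_g\phi=\int_0^11\{Z\in A_{g,\phi,u}\}\,du$.

By Sauer's lemma, these sets pick out at most $(T+1)(2n+1)^{v+1}$ subsets of $2n$ points. Apply the inequalities above with $\epsilon=\sqrt\kappa\,\delta$, and then the triangle inequality in $L^2[0,1]$. With probability at least $1-1/n$,
$$\Big|\sqrt{E_n[w_g\phi]}-\sqrt{E_P[w_g\phi]}\Big|\le\delta\quad\text{for all }g\text{ and }\phi.$$

On this event, $0\le\sqrt{c_t(g)}-\sqrt{q_t(g)}\le2\delta$, which gives the second claim. It also shows that every $g$ with $c(g)\in\mathcal C$ is feasible in (1). For such a $g$ we have $\widehat W(\hat g)\ge\widehat W(g)$, so $\sqrt{W(g)}-\sqrt{W(\hat g)}\le2\delta$. The first claim follows because $W\le1$. ∎

In the proofs of the upper bounds, we fix a sample satisfying (2), and $\Pr$ refers to the deployed population. Write $c_t=c_t(\hat g)$. Let $\widetilde D_t$ be the treatment that an individual would receive under $\hat g$ without rationing. The path $(\widetilde D_t)_t$ is independent of $U$, and $\Pr(\widetilde D_t=1)=c_t$.

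Let $\tau$ be the first stage at which the individual applies and is denied, with $\tau=\infty$ if there is none. Her actual and unrationed trajectories agree until that denial. Hence $W(\hat g)-W^{\rm dep}\le\Pr(\tau\le T)$. Since $1/n\le\delta$, we obtain the following implication:
$$\Pr(\tau\le T)\le\Gamma\ \text{ whenever (2) holds}\quad\Longrightarrow\quad E_{P^n}[W^*-W^{\rm dep}]\le\Gamma+5\delta.\tag{3}$$

### A.2 A Family of Hard Problems

The lower bounds in Section 3 share one construction. Its parameters are:

- masses $p_2>0$ and $p_3,\dots,p_T\ge0$ that sum to one;
- sets $J_t\subseteq\{t+1,\dots,T\}$, with $|J_2|\le k-1$ and $|J_t|\le k$;
- a number $\Delta\in(0,1/8]$ with $\Delta\le1/(8\sqrt{Np_2})$.

The unknown is $\theta\in\{-1,1\}^v$.

*Population.* An individual belongs to cohort $t$ with probability $p_t$. In cohort 2, $X_1=(j,\sigma)$ is uniform on $\{1,\dots,v\}\times\{-1,1\}$. In the other cohorts, $X_1=0$.

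A member of cohort $t\ge3$ falls ill at stage $t$. A member of cohort 2 falls ill at stage 2 with probability $1/2-d_1\sigma\theta_j\Delta$, and otherwise never does. The draws for $d_1=0$ and $d_1=1$ are independent. Anyone who is untreated at the stage when she falls ill becomes permanently *chronic*.

For $t\ge2$, set $X_t=1$ if the individual falls ill at stage $t$, or is a chronic member of a cohort $i$ with $t\in J_i$. Otherwise set $X_t=0$. Intermediate outcomes are zero, and $Y=Y_T$ is the indicator of not being chronic.

*Class and experiment.* The first-stage rules are indexed by $\vartheta\in\{-1,1\}^v$:
$$g_1^\vartheta(j,\sigma)=1\{\sigma=\vartheta_j\},\qquad g_1^\vartheta(0)=0.$$
For $t\ge2$, the only rule is $g_t(h_t)=x_t\,1\{\sum_{i<t}d_i<k\}$. The restrictions on $J_t$ ensure that the cap never binds. In the experiment, $D_1$ is an independent Bernoulli$(\kappa)$ variable, and $D_t=g_t(H_t)$ for $t\ge2$. Since $|\mathcal G|=2^v$, Assumptions 2.1–2.4 hold.

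*Regret.* The DTR with $\vartheta=\theta$ has welfare one. It treats the share $r^*=p_2(1-\Delta)/2$ at stage 2, and the share $p_t$ at each stage $t\ge3$. These shares do not depend on $\theta$. This DTR is feasible for every budget used below, so $W^*=1$.

For a given procedure, let $m_t$ be the population share of chronic members of cohort $t$. The regret is $\sum_tm_t$. Write the share that falls ill at stage 2 as $r^*+\zeta$. Then
$$m_2=\zeta-(S_2-r^*).\tag{4}$$

**Lemma A.2.** *For every procedure in $\mathsf H$, $0\le\zeta\le p_2\Delta$. Moreover, $E_\theta[\zeta]\ge p_2\Delta/4$ for some $\theta$.*

*Proof.* We use Assouad's method (Tsybakov, 2009, Chapter 2). Let $\psi_j\in[-1,1]$ be the first-stage treatment rate in cell $(j,1)$ minus that in cell $(j,-1)$. The distribution of $(U,X_1)$ does not involve $\theta$, so $\psi_j$ depends on $\theta$ only through the sample. A direct calculation gives
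$$\zeta=\frac{p_2\Delta}{2v}\sum_{j=1}^v(1-\theta_j\psi_j).$$
This proves the first claim.

Changing the sign of $\theta_j$ affects only the illness indicator of observations with $X_1=(j,\pm1)$ and $D_1=1$. The Kullback–Leibler divergence between the two sample distributions is therefore
$$\frac{n\kappa p_2}{v}\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16Np_2\Delta^2\le\frac14.$$
Under any other design, the same calculation gives an upper bound with $\kappa$ replaced by one.

By Pinsker's inequality, the total variation distance is at most $1/2$. The average of $E_\theta[\theta_j\psi_j]$ over $\theta$ is thus at most $1/2$. Summing over $j$ proves the second claim. ∎

## B Proof of Theorem 3.1

For $k\ge2$, we have $f_0=f_1=1$. For $i\ge2$,
$$f_i=2f_{i-1}-f_{i-1-k}\le2f_{i-1},\qquad f_i\ge f_{i-1}+f_{i-2}\ge\tfrac32f_{i-1}.$$
Hence
$$f_i\le\tfrac32\big(\tfrac23\big)^{j-i}f_j\qquad(0\le i\le j).\tag{5}$$

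*Upper bound.* If a positive share is denied at stage $t$, then $S_t=q_t$. Among individuals not denied earlier, the treated share is at most $c_t-\Pr(\tau=t)$. By (2),
$$\Pr(\tau=t)\le4\delta+\Pr(\tau<t,\ D_t=1).$$
This inequality is trivial if nobody is denied at stage $t$.

Let $\lambda_t=f_0+\dots+f_{T-t}$ for $t\le T$, and $\lambda_t=0$ for $t>T$. This sequence is nonincreasing, and
$$\lambda_t=1+\lambda_{t+1}+\dots+\lambda_{t+k}\qquad(t\le T).$$
An individual is treated at most $k$ times, so $\sum_{t>\tau}\lambda_tD_t\le\lambda_\tau-1$ whenever $\tau\le T$. Multiplying the bound on $\Pr(\tau=t)$ by $\lambda_t$ and summing gives
$$\sum_t\lambda_t\Pr(\tau=t)\le4\delta\sum_t\lambda_t+\sum_t(\lambda_t-1)\Pr(\tau=t).$$
Thus $\Pr(\tau\le T)\le4\delta\sum_t\lambda_t$.

By (5), $\lambda_t\le\frac92f_{T-t}$ and $\sum_{i<T}f_i\le3f_T$. Therefore $\Pr(\tau\le T)\le54f_T\delta$, and (3) gives the upper bound. When $k=1$, we have instead $\sum_t\lambda_t=T(T+1)/2$, which gives the bound in Remark 3.4.

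*Lower bound.* In the construction of Appendix A.2, take
$$p_t=\frac1{16}\Big(\frac34\Big)^{T-t}+\frac1{4T}\quad(t\ge3),\qquad \Delta=\min\Big\{\frac1{216f_{T-3}},\frac1{8\sqrt N}\Big\}.$$
Then $p_2\ge1/2$. Let $J_2=\{3\}$, and let $J_t=\{t+1,\dots,\min(t+k,T)\}$ for $t\ge3$. Impose the capacities $S_2\le r^*$ and $S_t\le p_t$ for $t\ge3$. Each is at least $1/(4T)$. By (4), $m_2\ge\zeta$.

At stage $t\ge3$, the applicants are cohort $t$ and a chronic mass $\ell_t=\sum_{i:\,t\in J_i}m_i$. They all have $X_t=1$, so they share an admission probability $a$. Feasibility requires $a(p_t+\ell_t)\le p_t$. Hence
$$m_t=(1-a)p_t\ge\frac{\ell_t}{1+\ell_t/p_t}.$$
The same conclusion holds if chronic applicants are admitted with probability above $a$.

Put $\mu_t=f_{t-3}\zeta$ and $\omega_t=\prod_{i=3}^t(1+\mu_i/p_i)^{-1}$, with $\omega_2=1$. We show by induction that $m_t\ge\omega_t\mu_t$ for $t\ge3$.

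First, $\ell_t\ge\omega_{t-1}\mu_t$. For $t=3$, this is $m_2\ge\zeta$. For $t>3$, it follows from the induction hypothesis, the monotonicity of $\omega$, and the recursion for $f$. Since $\ell/(1+\ell/p_t)$ increases in $\ell$,
$$m_t\ge\frac{\omega_{t-1}\mu_t}{1+\omega_{t-1}\mu_t/p_t}\ge\omega_t\mu_t.$$

By (5) and $\zeta\le\Delta$,
$$\sum_{t=3}^T\frac{\mu_t}{p_t}\le24f_{T-3}\,\zeta\sum_{i\ge0}\Big(\frac89\Big)^i\le1.$$
Hence $\omega_T\ge1/e$, and the regret is at least $m_T\ge f_{T-3}\zeta/e$. Lemma A.2 and $f_{T-3}\ge f_T/8$ now give, for some $\theta$, expected regret at least
$$\frac{f_{T-3}\Delta}{8e}\ge\frac1{1728e}\min\Big\{1,\frac{f_T}{\sqrt N}\Big\}.$$
Since $1728e<5000$, the result follows. ∎

## C Proof of Theorem 3.2

### C.1 Upper Bound

We first derive an inequality for the cutoffs. We then sort the cutoffs, which turns the inequality into a product of $2\times2$ matrices. Define
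$$F(u)=\sum_{t=1}^Tc_t(\eta_t-u)_+.$$

**Lemma C.1.** *Under Scheme L and (2),*
$$\eta_tc_t\le4\delta\sqrt{c_t}+F(\eta_t)\quad\text{for all }t.\tag{6}$$
*Moreover, $\Pr(\tau\le T)\le\eta+F(\eta)$ for every $\eta\in[0,1]$.*

*Proof.* Inequality (6) is trivial if $\eta_t=0$. Otherwise $S_t=q_t$, because the treated share is continuous in the cutoff.

Consider an individual treated at stage $t$. If she has not been denied before, then $\widetilde D_t=1$ and $U>\eta_t$. If she was first denied at stage $i<t$, then $\widetilde D_i=1$ and $\eta_t<U\le\eta_i$. Independence of $U$ and the unrationed path gives
$$q_t\le(1-\eta_t)c_t+F(\eta_t).$$
Together with (2), this yields (6).

Finally, if $\tau\le T$, then either $U\le\eta$, or $\widetilde D_i=1$ and $\eta<U\le\eta_i$ for some $i$. A union bound gives the second claim. ∎

The next lemma bounds all the relevant matrices in a common norm, the standard device for a joint spectral radius (Rota and Strang, 1960). For $s\in(0,1/3]$, put
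$$\alpha=\frac{1-s}{2s}\ge1,\qquad\rho=(1+s)(1-s^2)^\alpha.$$

**Lemma C.2.** *We have $\rho\ge1$. For every $y\in(0,1]$, the matrix*
$$Q_y=\begin{pmatrix}1&(1-y)/s\\ s&1\end{pmatrix}$$
*satisfies $y^\alpha\|Q_y\|\le\rho$, where $\|\cdot\|$ is the Euclidean operator norm.*

*Proof.* Bernoulli's inequality and $(1+s)^2\le2$ give
$$\rho(1-s^2)=(1+s)(1-s^2)^{\alpha+1}\ge(1+s)\Big(1-\frac{s(1+s)}2\Big)\ge1.\tag{7}$$
In particular, $\rho\ge1$.

Write $y=1-s^2-2sx$. As $y$ ranges over $(0,1]$, the variable $x$ ranges over an interval that contains zero, and $x\ge-s/2$. We have
$$Q_y=\begin{pmatrix}1&x\\-x&1\end{pmatrix}+(s+x)\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
so
$$\|Q_y\|\le\sqrt{1+x^2}+s+x\le1+s+x+x^2/2.$$

Let $h(x)=\rho y^{-\alpha}$. Then $h(0)=1+s$ and $h'(0)=1$. By (7),
$$h''(x)=\rho(1-s^2)\,y^{-\alpha-2}\ge1$$
throughout the interval. Hence $h(x)\ge1+s+x+x^2/2\ge\|Q_y\|$. ∎

**Lemma C.3.** *If (6) holds, then for all $s\in(0,1/3]$ and $\eta\in(0,1]$,*
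$$\eta^\alpha F(\eta)\le s\rho^T/N'.$$

*Proof.* Let $\chi=1+1/T$ and $\beta=4(T+1)\delta^2$. For $\eta_t>0$, the arithmetic–geometric mean inequality gives $4\delta\sqrt{c_t}\le\eta_tc_t/(T+1)+\beta/\eta_t$. Thus (6) implies
$$\eta_tc_t\le\chi\big(F(\eta_t)+\beta/\eta_t\big).\tag{8}$$

List the cutoffs that exceed $\eta$ as $u_1\ge\dots\ge u_m$, with corresponding shares $c_{(1)},\dots,c_{(m)}$. Put $u_0=1$, $u_{m+1}=\eta$ and $c_{(m+1)}=0$. Define
$$F_j=F(u_j),\qquad V_j=u_j\sum_{i=1}^jc_{(i)},\qquad y_j=u_j/u_{j-1}.$$
Then $F_0=V_0=0$. For $1\le j\le m+1$,
$$F_j=F_{j-1}+(1-y_j)V_{j-1}.$$
Using (8) and then this identity, we also have
$$V_j=y_jV_{j-1}+u_jc_{(j)}\le\chi\big(F_{j-1}+V_{j-1}+\beta/u_j\big).$$
Therefore, coordinate by coordinate,
$$0\le\begin{pmatrix}F_j\\ sV_j\end{pmatrix}\le\chi\left[Q_{y_j}\begin{pmatrix}F_{j-1}\\ sV_{j-1}\end{pmatrix}+\begin{pmatrix}0\\ s\beta/u_j\end{pmatrix}\right].$$

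Set $\Psi_j=u_j^\alpha(F_j^2+s^2V_j^2)^{1/2}$. Lemma C.2 and $u_j^{\alpha-1}\le1$ give
$$\Psi_j\le\chi(\rho\Psi_{j-1}+s\beta).$$
Since $\Psi_0=0$, $m\le T$, $\rho\ge1$ and $\chi^{T+1}\le4$,
$$\eta^\alpha F(\eta)\le\Psi_{m+1}\le4(T+1)\rho^Ts\beta=s\rho^T/N'.\qquad∎$$

We can now prove the upper bound. It is trivial if $N'\le1$. Otherwise take $s=s_T(N')$ and $\eta=\Phi_T(N')$. Since $1/N'\le(1-s)^T$, we have $\eta\le(1-s^2)^T\le1$.

We claim that $\rho^T/N'=\eta^{1+\alpha}$. There are two cases.

- If $N'\le(3/2)^T$, then $1/N'=(1-s)^T$, and both sides equal $(1-s^2)^{T(1+\alpha)}$.
- Otherwise $\alpha=1$ and $\rho=32/27$, and the claim is the definition of $\Phi_T$.

Lemma C.3 therefore gives $F(\eta)\le s\eta$. By Lemma C.1 and (3),
$$E_{P^n}[W^*-W^{\rm dep}]\le\big(1+s_T(N')\big)\Phi_T(N')+5\delta.\tag{9}$$
Finally, $(1+s)^2(1-s)\ge1$ implies $\Phi_T(N')\ge N'^{-1/2}\ge16\delta$. The right side of (9) is thus at most $(4/3+5/16)\Phi_T(N')\le2\Phi_T(N')$. ∎

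### C.2 Lower Bound

Let $s=s_T(N)$. In the construction of Appendix A.2, take $k=T$, $J_t=\{t+1,\dots,T\}$, and
$$p_2=(1-s)^{T-2},\qquad p_t=s(1-s)^{T-t}\quad(t\ge3),\qquad\Delta=\frac1{8\sqrt{Np_2}}.$$
These choices are admissible because $Np_2\ge1$. They satisfy $p_t=s(p_2+\dots+p_t)$ for $t\ge3$.

Impose the single budget constraint
$$(S_2-r^*)+\sum_{t=3}^Ts(1+s)^{2-t}(S_t-p_t)\le0.\tag{10}$$
The stagewise capacities $S_2\le r^*$ and $S_t\le p_t$ imply (10), so the argument covers them as well.

Fix a procedure in $\mathsf L$ and a sample. Let $M_t=m_2+\dots+m_t$, and write $M_t(u)$ and $S_t(u)$ for the shares conditional on $U=u$. At stage $t\ge3$, all applicants with ticket $u$ have the same admission probability $a$. Hence
$$S_t(u)=a\big(p_t+M_{t-1}(u)\big),\qquad M_t(u)-M_{t-1}(u)=(1-a)p_t.$$

The ticket is independent of the cohort, so $M_{t-1}(u)\le p_2+\dots+p_{t-1}$. Thus $s(p_t+M_{t-1}(u))\le p_t$, and
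$$s\big(S_t(u)-p_t\big)=sM_{t-1}(u)-s(1-a)\big(p_t+M_{t-1}(u)\big)\ge(1+s)M_{t-1}(u)-M_t(u).$$
Integrating over $u$ gives
$$s(S_t-p_t)\ge(1+s)M_{t-1}-M_t.\tag{11}$$

Substitute (11) into (10). The sum telescopes, and (4) yields
$$0\ge(S_2-r^*)+M_2-(1+s)^{2-T}M_T=\zeta-(1+s)^{2-T}M_T.$$
The regret $M_T$ is therefore at least $(1+s)^{T-2}\zeta$. By Lemma A.2, for some $\theta$,
$$E_\theta[M_T]\ge\frac{[(1+s)^2(1-s)]^{(T-2)/2}}{32\sqrt N}\ge\frac{27}{1024}\,\Phi_T(N)\ge\frac{\Phi_T(N)}{38}.$$
Here we used $(1+s)^2(1-s)\le32/27$. ∎

## D Proof of Theorem 3.3

*Upper bound.* Under Scheme H, everyone treated at stage $t$ has $\widetilde D_t=1$ and $U>\eta_t$. If $\eta_t>0$, then $q_t=S_t\le(1-\eta_t)c_t$. By (2), $\eta_t^2c_t\le16\delta^2$ for every $t$.

Up to a null set, an individual is denied at some stage exactly when $U\le\max_t\eta_t\widetilde D_t$. Hence
$$\Pr(\tau\le T)=E\Big[\max_t\eta_t\widetilde D_t\Big]\le\Big(\sum_t\eta_t^2c_t\Big)^{1/2}\le4\sqrt T\,\delta.$$
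Now (3) and $5\le3\sqrt T$ give the result.

*Lower bound.* In Appendix A.2, take $p_2=1$, all $J_t$ empty, and $\Delta=1/(8\sqrt N)$. Impose the constraint $S_2\le r^*$. By (4), the regret is at least $\zeta$. Lemma A.2 gives $E_\theta[\zeta]\ge1/(32\sqrt N)$ for some $\theta$. ∎

Lemma A.2 does not use feasibility, and without rationing $\zeta$ is the budget excess. The bounds $\zeta\le\Delta$ and $E_\theta[\zeta]\ge\Delta/4$ imply that $\zeta\ge\Delta/8$ with probability at least $1/7$. This proves the claim in Remark 3.7.

## E Proof of Theorem 4.1

*Upper bound.* The growth conditions imply $\log N'=\log n+o(\sqrt T)$ and $\delta\to0$. For large $T$, we therefore have $s_T(N')=1-N'^{-1/T}$, and $\sqrt T\,s_T(N')\to\xi$. It follows that
$$\Phi_T(N')=\big(1-s_T(N')^2\big)^T\to e^{-\xi^2}.$$
Inequality (9) gives $\limsup R_{\mathsf L}\le e^{-\xi^2}$.

*Lower bound.* To obtain the leading constant one, we change the first stages of the example. Let
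$$j=\lfloor\log_2(1/\kappa)\rfloor,\qquad p=\frac1{nT},\qquad s=1-p^{1/(T-j)}.$$
Then $j\to\infty$, $j=o(\sqrt T)$ and $\sqrt T s\to\xi$.

At stages $1,\dots,j$, all covariates and outcomes are zero, and there is no budget constraint. Each $\mathcal G_t$ consists of the two constant rules, and the experiment assigns treatment by independent fair coins. The unknown is $\theta\in\{0,1\}^j$. An initial cohort of mass $p=(1-s)^{T-j}$ becomes chronic at the end of stage $j$ unless $\underline D_j=\theta$.

For each $t>j$, a cohort of mass $p_t=s(1-s)^{T-t}$ falls ill at stage $t$, and the capacity is $S_t\le p_t$. Covariates, rules, the experiment and outcomes at these stages are as in Appendix C.2. In particular, chronic individuals apply at every later stage.

The sets $A_g$ are disjoint, so their VC-dimension is at most one. Each prescribed path has propensity $2^{-j}\ge\kappa$. The DTR that starts with $\theta$ is feasible and has welfare one. Thus the assumptions hold and $W^*=1$.

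Let $M_t$ be the chronic share after stage $t$. The derivation of (11) applies for $t>j$, and the capacities give $M_T\ge(1+s)^{T-j}M_j$.

Let $\pi$ be the distribution of $\underline D_j$ in the deployed population. The first $j$ stages reveal nothing about $\theta$ or cohort membership. Hence $\pi$ is a function of the sample, and $M_j=p(1-\pi(\theta))$.

With probability at least $1-np=1-1/T$, the sample contains no member of the initial cohort. Neither the probability of this event nor the distribution of the sample given it depends on $\theta$. The average of $E_\theta[\pi(\theta)]$ over $\theta$ is therefore at most $2^{-j}+1/T$. Consequently,
$$R_{\mathsf L}\ge\Big(1-2^{-j}-\frac1T\Big)(1-s^2)^{T-j}\longrightarrow e^{-\xi^2}.\qquad∎$$
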